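# Active Treatment Effect Estimation on Sparse Conflict Graphs: The Exact Limiting Risk and a Threshold at 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Active sampling recovers a regression on $d$ covariates from $O(d)$ outcomes, with an error that depends only on the residuals. Under network interference, the outcomes it asks for may be impossible to observe together. We determine what this costs when the residuals are bounded in mean square and the regression coefficients are unrestricted. We work in the limit where the leverage-weighted spectral radius of the conflict graph and the ratio of $d$ to the sample budget both tend to zero. Let $\kappa$ be the average leverage of an outcome's conflict neighborhood, taken in the worst covariate direction. For $\kappa<1/4$, the minimax risk for average and for best linear individual treatment effects, maximized over possibly directed networks and over covariates, converges to the Catalan series $\kappa+2\kappa^2+5\kappa^3+14\kappa^4+\cdots$. For every $\kappa>1/4$ it is infinite. Below the threshold the limiting risk is entirely bias, and on the extremal networks no unbiased procedure has finite risk. The upper bound uses $O(d)$ outcomes at fixed accuracy. It is an existence result, and we do not give an efficient algorithm.

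## 1. Introduction

Covariates are the standard remedy for a small experiment. When outcomes are nearly linear in $d$ covariates, a well-chosen sample of $O(d/\varepsilon)$ outcomes fits the population regression within a factor $1+\varepsilon$ of the optimal loss (Chen & Price, 2019). The error is then governed by the residuals, however large the linear part may be. Addanki et al. (2022), Ghadiri et al. (2023) and Zhang et al. (2025) build sample-constrained experiments on guarantees of this kind.

Interference threatens these guarantees for two reasons. First, the sample can no longer be chosen freely. Placing one unit in a target exposure fixes the treatments of its neighbors, so the observed outcomes must form an independent set of a *conflict graph*. Second, regression needs every covariate direction at once. A design that misses one direction, even with small probability, has no guarantee in terms of residuals. This leads to our central question: *how much interference can active regression adjustment tolerate, and what does that interference cost?*

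Existing work answers this question only in part. The conflict graph design of Kandiros et al. (2024) has variance $O(\lambda/n)$ for outcomes with bounded second moments, where $\lambda$ is the largest eigenvalue of the conflict graph. Zhang et al. (2025) combine that design with active regression in their CGAS estimator. Their bound still involves the raw outcomes and their estimator may be biased. They leave the bias–variance trade-off under interference as an open problem.

We answer the question for sparse conflict graphs. Sparsity is measured by a leverage-weighted spectral radius $\rho$, which is of order $\lambda d/n$ when leverage is evenly spread. Sparsity alone does not decide the matter. The deciding quantity is the *interference load* $\kappa$, the average leverage that observing one outcome makes unobservable (Definition 3.3). Write

$$
C(\kappa)=\frac{2}{1+\sqrt{1-4\kappa}}=1+\kappa+2\kappa^2+5\kappa^3+14\kappa^4+\cdots
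$$

for the Catalan generating function, and let $m$ be the sample budget. As $\rho\to0$ and $d/m\to0$, the best worst-case loss factor is $C(\kappa)$ in place of $1$. It rises to $2$ as $\kappa$ approaches $1/4$, and it is infinite for $\kappa>1/4$. Our contributions are as follows:

- For $\kappa<1/4$ and sufficiently small $\rho$ and $d/m$, we prove that some design attains the loss factor $C(\kappa)+\varepsilon$. No condition involves $\log d$ or $\log n$, and individual neighborhoods may carry arbitrarily large leverage.
- We prove matching lower bounds for global effects on directed networks. They hold for all designs and estimators, even when every unit is measured. This determines the limiting worst-case risk for every $\kappa\neq1/4$.
- We settle the bias–variance trade-off in this limit for $\kappa<1/4$. The variance can be made to vanish, while a squared bias of $C(\kappa)-1$ is unavoidable in the worst case.

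Section 2 reviews related work and Section 3 sets up the framework. Section 4 presents the design and its finite-sample bound. Section 5 gives the lower bound and the exact limit, and Section 6 separates bias from variance. Section 7 concludes. Proofs are in the appendices.

## 2. Literature review

We review the two statistical literatures that meet in this problem, and then the two sources of our technique.

**Active sampling in experimental design.** Harshaw et al. (2024) give finite-sample guarantees for covariate balancing on the full population. Addanki et al. (2022) and Ghadiri et al. (2023) reduce the sample by leverage score sampling. Zhang et al. (2025) remove the logarithmic factor using the sampler of Chen & Price (2019). Wang & Li (2026) find the sharp variance factor for exactly calibrated sampling of a mean. None of these sampling guarantees allows a general conflict graph.

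**Causal inference in networked data.** Kandiros et al. (2024) introduce the conflict graph. We use the exposure-level version of Kandiros et al. (2026), who bound the minimax risk without covariates and trade bias for variance by discarding vertices. Karwa & Airoldi (2026) also study minimax designs under interference. Yu et al. (2026) obtain unbiased adjusted estimators by neighborhood-excluded cross-fitting. Our risk differs in that it constrains only the residuals, and this constraint is what produces a threshold.

**Independent transversals.** For stratum indicators, observing every covariate direction means finding an independent transversal. Wanless & Wood (2022) prove that one exists when the strata have size $b$ and each has average degree at most $b/4$. Groenland et al. (2023) show with star forests that $1/4$ is optimal. These are the closest antecedents of our threshold, and our lower bound adapts the latter construction. They concern existence for disjoint strata. We treat arbitrary covariates and determine the estimation error.

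**Interlacing families.** Our selection lemma uses the method of Marcus et al. (2015). Second-order barrier arguments are due to Anari & Oveis Gharan (2014) and Kyng et al. (2020). The mixed differential operators and the comparison in Lemma E.1(d) follow Bownik (2023). We add two features. Earlier choices may block later ones, and the barrier estimate is asymmetric, so that it loses no constant factor in the load. The rescaling in Lemma E.2 follows Cohen et al. (2015). Using Kadison–Singer selection to control residual directions is an idea from sampling recovery (Dolbeault et al., 2023).

## 3. Framework and notation

There are $n$ units with covariate matrix $X\in\mathbb R^{n\times d}$. We take its columns to be orthonormal and assume that their span contains the constant vector. The $i$-th row is $x_i$. Potential outcomes are fixed, and only the procedure is random. Unmarked norms are Euclidean or operator norms.

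**Assumption 3.1.** (Neighborhood interference) The outcome of unit $i$ depends only on the binary treatments of a known set $I_i\ni i$. The sets $I_i$ need not be symmetric.

Each unit has two distinct target exposures in $\{0,1\}^{I_i}$, with outcomes $Y_i(1)$ and $Y_i(0)$. For the global effect these exposures are "all treated" and "all control". The individual treatment effect (ITE) is $t_i=Y_i(1)-Y_i(0)$. The average treatment effect (ATE) is $\tau=\frac1n\sum_it_i$.

**Definition 3.2.** (Conflict graph) The vertices are the *slots* $v=(i,a)\in V=[n]\times\{0,1\}$. Two slots are adjacent if their exposures prescribe different treatments to some unit. We write $N(v)$ for the neighbors of $v$ and $\mathcal H$ for the adjacency matrix.

A set of slots can be realized by one intervention exactly when it is independent. For $v=(i,a)$ put $y_v=Y_i(a)$. Let $u_v\in\mathbb R^{2d}$ be $(x_i,0)$ if $a=1$ and $(0,x_i)$ if $a=0$. The matrix $U$ with rows $u_v$ satisfies $U^\top U=I$, and $U_O$ denotes its rows in a set $O$. The leverage of $v$ is $\ell_v=\|u_v\|^2\ge1/n$, and $\ell(W)=\sum_{v\in W}\ell_v$. Finally,

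$$
\beta^*=U^\top y,\qquad \mathrm{RSS}=\|y-U\beta^*\|^2 .
$$

**Definition 3.3.** (Load and sparsity) Let $\Lambda_v=\ell(N(v))$ and $L=\operatorname{diag}(\ell_v)$. Set

$$
\kappa=\Big\|\sum_{v}\Lambda_v\,u_vu_v^\top\Big\|,\qquad 
\rho=\big\|L^{1/2}(\mathcal H+I)L^{1/2}\big\|.
$$

For stratum indicators, $\kappa$ is the largest average of $\Lambda_v$ over one arm of one stratum. If $\lambda=\|\mathcal H\|$, then $(\lambda+1)/n\le\rho\le(\lambda+1)\max_v\ell_v$. A small $\rho$ does not make $\Lambda_v$ or $\kappa$ small, because a star with $\Delta$ leaves has spectral radius only $\sqrt\Delta$.

**Definition 3.4.** (Risk) A *procedure* draws one intervention, measures at most $m$ outcomes, and returns $\hat\tau\in\mathbb R$ and $\hat b\in\mathbb R^d$. Define

$$
R_{\rm ATE}=\inf\sup\ \mathbb E(\hat\tau-\tau)^2,\qquad 
R_{\rm ITE}=\inf\sup\ \frac1n\Big(\mathbb E\|X\hat b-t\|^2-\min_b\|Xb-t\|^2\Big).
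$$

The infimum is over procedures, and the supremum is over potential outcomes with $\mathrm{RSS}\le n/2$.

This class contains all $[0,1]$-valued outcomes and leaves $\beta^*$ unrestricted. Taking $\hat\tau$ to be the mean of $X\hat b$ shows that $R_{\rm ATE}\le R_{\rm ITE}$. Our question is how large these risks can be, for a given $\kappa$, when $\rho$ and $d/m$ are small.

## 4. Method

The design has two steps. (i) *Trimming:* we discard the slots whose neighborhood leverage exceeds a level just below $1/C(\kappa)$. (ii) *Conflict-free sampling:* we reproduce least squares on all the remaining slots from a small random independent set. The second step is the main difficulty, since a remaining slot can still block half of a covariate direction or more.

### 4.1. Theoretical results on active regression

In the following lemma, $P_j$ is the information carried by vertex $j$, and $Q_j$ is the information destroyed by selecting it.

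**Lemma 4.1** (Selection with blocking). *Consider a finite graph with ordered vertices, and let $0<\eta\le1/8$. For each vertex $j$, let $P_j,Q_j$ be positive semidefinite matrices of a common size, with*

$$
0<p_j\le\eta,\qquad \operatorname{tr}P_j\le\eta p_j,\qquad \operatorname{tr}Q_j\le q_j,\qquad 0<q_j\le1 .
$$

*There is an independent set $S$ such that, if $B$ is the set of vertices with an earlier neighbor in $S$, then*

$$
\sum_{j\in S}\frac{P_j}{p_j}+\sum_{j\in B}P_j-\sum_{j\in S}Q_j\ \succeq\ \sum_j(1-q_j-4\eta)P_j-I-3\sum_jp_jQ_j . \tag{1}
$$

The proof is in Appendix A. The coefficient of $q_j$ in (1) is exactly one, and the next corollary shows how this produces the threshold $1/4$.

**Corollary 4.2.** *Let $p_v=\ell_v/\big(\rho^{1/3}(\sqrt\kappa+\rho^{1/3})\big)$. Some independent set $S$ of slots satisfies*

$$
\sum_{v\in S}\frac{u_vu_v^\top}{p_v}\succeq\big(1-2\sqrt\kappa-8\rho^{1/3}\big)I .
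$$

A well-conditioned sample is not enough for an exact risk, because the sample must also represent the unknown residuals. Call $A\in\mathbb R^{2d\times V}$ *admissible* if $AU=I$ and its nonzero columns lie in an independent set of at most $m$ slots.

**Lemma 4.3** (Approximation error of conflict-free sampling). *There is an absolute constant $c_0>0$ with the following property. Suppose that*

$$
\tfrac12\le g<1,\qquad 0<5\sigma\le1-g-\frac{\kappa}{g},\qquad \rho+\frac dm\le c_0\sigma^{21}. \tag{2}
$$

*Let $O=\{v:\Lambda_v\le(1-2\sigma)g\}$. Then $U_O^\top U_O\succeq gI$. Let $K=(U_O^\top U_O)^{-1}U_O^\top$, with zero columns outside $O$. There is a finitely supported random admissible matrix $A$ such that*

$$
\mathbb E\,(A-K)^\top(A-K)\preceq5\sigma^2I . \tag{3}
$$

The proof is in Appendix B. The first two conditions in (2) can be met exactly when $\kappa<1/4$, and then $g$ can be any number in $[1/2,\,1/C(\kappa))$. We have not optimized the exponent $21$.

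### 4.2. Finite-sample bound of ITE & ATE estimation

---

**Algorithm 1** Trimmed active sampling

**Require:** $X$, the conflict graph, the budget $m$, and $g,\sigma$ satisfying (2).

1. Form the set $O$ and the matrix $K$ of Lemma 4.3.
2. Draw an admissible $A$ from a distribution satisfying (3). This distribution does not depend on the outcomes.
3. Apply an intervention realizing the slots in the support of $A$, and measure those outcomes.
4. Compute $\hat\beta=(\hat\beta_1,\hat\beta_0)=Ay$.

**Ensure:** $\hat b=\hat\beta_1-\hat\beta_0$ and $\hat\tau=\frac1n\sum_ix_i^\top\hat b$.

---

**Theorem 4.4** (Upper bound). *Under (2), Algorithm 1 satisfies, for all potential outcomes,*

$$
\mathbb E\|U\hat\beta-y\|^2\le\Big(\frac1g+5\sigma\Big)\mathrm{RSS}
$$

*and*

$$
n\,\mathbb E(\hat\tau-\tau)^2\le\mathbb E\|X\hat b-t\|^2-\min_b\|Xb-t\|^2\le2\Big(\frac1g-1+5\sigma\Big)\mathrm{RSS}.
$$

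*Consequently, for all $0<\kappa_0<1/4$ and $\varepsilon>0$, there is $\delta=\delta(\kappa_0,\varepsilon)>0$ such that $\kappa\le\kappa_0$ and $\rho+d/m\le\delta$ imply*

$$
R_{\rm ATE}\le R_{\rm ITE}\le C(\kappa_0)-1+\varepsilon .
$$

The proof is in Appendix C. The error has two parts: $1/g-1$ comes from trimming, and $5\sigma$ comes from sampling. Since $\delta$ depends on neither $n$ nor $d$, a budget linear in $d$ suffices.

## 5. Additional discussion: lower bound

Trimming may look wasteful, because the discarded slots can be observed. We now show that no procedure improves on it in the worst case.

**Theorem 5.1** (Lower bound). *Let $\kappa_0,\delta,\varepsilon>0$. There is an instance of the global effect on a directed network, with stratum indicators as covariates, such that $m=n$, $\kappa\le\kappa_0$, $\rho+d/m\le\delta$, and the following holds.*

*(i) If $\kappa_0\le1/4$, every procedure with finite worst-case ATE risk has squared bias at least $C(\kappa_0)-1-\varepsilon$ for some outcomes with $\mathrm{RSS}\le n/2$.*

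*(ii) If $\kappa_0>1/4$, then $R_{\rm ATE}=\infty$.*

The proof is in Appendix D. Theorems 4.4 and 5.1, together with $R_{\rm ATE}\le R_{\rm ITE}$, give our main result.

**Theorem 5.2** (Exact limiting risk). *Let $R$ be $R_{\rm ATE}$ or $R_{\rm ITE}$. With the supremum taken over all instances of Section 3,*

$$
\lim_{\delta\downarrow0}\ \sup\Big\{R:\ \kappa\le\kappa_0,\ \rho+\frac dm\le\delta\Big\}=
\begin{cases}
\dfrac{2}{1+\sqrt{1-4\kappa_0}}-1, & 0<\kappa_0<\frac14,\\[2ex]
\infty, & \kappa_0>\frac14 .
\end{cases}
$$

*Remark* 5.3. The Catalan function comes from a cascade. Suppose that observing one slot blocks a fraction $\alpha$ of a stratum. That stratum must then be observed through its remaining fraction $1-\alpha$. At load $\kappa$, each of those slots can block a fraction $\kappa/(1-\alpha)$ of another stratum. For $\kappa<1/4$, the larger fixed point of $\alpha\mapsto\kappa/(1-\alpha)$ is $1/C(\kappa)$. A cascade that starts above this point grows until it blocks a whole stratum, so the slot that starts it must never be observed. For $\kappa>1/4$ there is no fixed point, and every slot of a stratum can be made to start such a cascade.

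## 6. Additional discussion: the bias–variance trade-off

We can now separate the two components of the risk.

**Proposition 6.1.** *Under (2) and $\mathrm{RSS}\le n/2$, Algorithm 1 has $\operatorname{Var}(\hat\tau)\le5\sigma^2$. If also $\max_v\Lambda_v\le(1-2\sigma)g$, then $\mathbb E(\hat\tau-\tau)^2\le5\sigma^2$.*

The proof is in Appendix C. For $\kappa_0<1/4$, the variance therefore vanishes in the limit of Theorem 5.2. The bias vanishes too if every neighborhood has leverage at most $1/2$, since we may then choose $g$ and $\sigma$ so that nothing is trimmed.

In general, no finite amount of variance removes the bias. By Theorem 5.1(i), for every $\kappa_0>0$ there are instances on which no unbiased procedure has finite worst-case risk. On these instances $\lambda/n\le\rho$ is arbitrarily small. The obstruction is thus invisible to the spectral rate for bounded outcomes, and it arises from asking for an error controlled by the residuals alone.

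## 7. Conclusion and Discussion

For sparse conflict graphs, the load $\kappa$ determines the limiting worst-case cost of active regression adjustment. Three questions remain open. (i) At $\kappa_0=1/4$ we know only that the limiting risk is at least $1$. (ii) We do not determine the exact risk when $\rho$ or $d/m$ stays bounded away from zero, and the constants in (2) are far from practical. (iii) We do not know how to carry out line 2 of Algorithm 1 efficiently. The recent polynomial-time Kadison–Singer algorithms (Ezeunala & Jiang, 2026; Jadbabaie et al., 2026) are a natural starting point, but the exact constant requires the coefficient one in (1).

# Supplementary Material

The auxiliary lemmas used below are stated and proved in Appendix E.

## A. The proof of Lemma 4.1 and Corollary 4.2

We use the notation $\mathcal F$, $\mathcal C(f)$ and $\Phi_R$ of Lemma E.1. We may assume that all $P_j,Q_j$ are positive definite. Indeed, they can be approximated by definite matrices obeying the same trace bounds, and there are only finitely many sets $S$. Define

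$$
D_j=1-p_j\partial_{Q_j}-(1-p_j)\partial_{P_j}\partial_{Q_j},\qquad E_j=(q_j+4\eta)P_j+3p_jQ_j,\qquad Z_*=I+\sum_jE_j .
$$

The operators $D_j$ commute, and they preserve $\mathcal F$ by Lemma E.1(c).

**Step 1: the barrier.** We show that $Z_*\in\mathcal C(\prod_jD_j\det)$. The pair $(f,Z)=(\det,I)$ satisfies

$$
Z\in\mathcal C(f),\qquad \Phi_R^f(Z)\le\operatorname{tr}R\quad\text{for all }R\succ0. \tag{4}
$$

It suffices to show that (4) passes from $(f,Z)$ to $(D_jf,Z+E_j)$. We drop the index $j$.

Put $\Psi=\partial_P\partial_Qf/f=\Phi_P\Phi_Q+\partial_P\Phi_Q$. By Lemma E.1(a) and (b), at each point $Z+E+sI$ with $s\ge0$ we have

$$
\Phi_P\le\eta p,\qquad\Phi_Q\le q,\qquad0\le\Psi\le\Phi_P\Phi_Q .
$$

Hence $Df/f=1-p\Phi_Q-(1-p)\Psi\ge1-2\eta$ at these points, and $Z+E\in\mathcal C(Df)$.

Now fix $R\succ0$ and evaluate at $Z+E$. Write $h_P=-\partial_P\Phi_R\ge0$ and $h_Q=-\partial_Q\Phi_R\ge0$. Convexity of $\Phi_R$ in the direction $P+pQ$, followed by the second-derivative bound of Lemma E.1(b), gives

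$$
-\partial_P\partial_Q\Phi_R\le\frac{\partial_P^2\Phi_R}{2p}+\frac{p\,\partial_Q^2\Phi_R}{2}\le\frac{\Phi_P}{p}h_P+p\,\Phi_Qh_Q\le\eta h_P+ph_Q .
$$

Therefore

$$
-\partial_R\Psi=\Phi_Qh_P+\Phi_Ph_Q-\partial_P\partial_Q\Phi_R\le(q+\eta)h_P+(1+\eta)ph_Q .
$$

Since $q\le1$ and $\eta\le1/8$, it follows that

$$
\Phi_R^{Df}-\Phi_R=\frac{ph_Q-(1-p)\partial_R\Psi}{Df/f}\le\frac{(q+\eta)h_P+(2+\eta)ph_Q}{1-2\eta}\le(q+4\eta)h_P+3ph_Q=-\partial_E\Phi_R .
$$

Convexity in the direction $E$ gives $\Phi_R(Z+E)-\partial_E\Phi_R(Z+E)\le\Phi_R(Z)$. So (4) is preserved.

**Step 2: the selection.** We visit the vertices in order. At vertex $j$ we replace $D_j$ by another operator, keeping $Z_*$ in the set $\mathcal C$ of the current polynomial. Write that polynomial as $D_jf$ with $f\in\mathcal F$.

*Case 1: $j$ has an earlier neighbor in $S$.* We replace $D_j$ by the identity. To see that $Z_*\in\mathcal C(f)$, suppose that the largest root $s$ of $f(Z_*+sI)$ is nonnegative. The point $Z_*+sI$ lies in the closure of $\mathcal C(f)$, where $\partial_Qf\ge0$ and $\partial_P\partial_Qf\ge0$. Then $D_jf\le f=0$ at that point, contradicting $Z_*\in\mathcal C(D_jf)$.

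*Case 2: $j$ has no earlier neighbor in $S$.* Consider

$$
T_0=1-\partial_P,\qquad T_1=\big(1+(1/p-1)\partial_P\big)(1-\partial_Q).
$$

For $0\le r\le1$,

$$
(1-r)T_0+rT_1=1+(r/p-1)\partial_P-r\partial_Q-r(1/p-1)\partial_P\partial_Q .
$$

This operator preserves $\mathcal F$ by Lemma E.1(c), because $r(1/p-1)\ge r(r/p-1)$. At $r=p$ it equals $D_j$.

We now use the interlacing lemma (Marcus et al., 2015; Bownik, 2023, Lemma 2.11). It concerns two monic polynomials of equal degree, all of whose convex combinations are real-rooted. It states that, for any given combination, one of the two has largest root at most that of the combination. Applying it along the line $Z_*+sI$ gives $\xi\in\{0,1\}$ with $Z_*\in\mathcal C(T_\xi f)$. We replace $D_j$ by $T_\xi$, and we put $j$ in $S$ if $\xi=1$.

**Step 3: conclusion.** The set $S$ is independent by construction. The final polynomial is obtained from $\det$ by applying factors $1+\partial_R$ with $R$ definite. Removing these one at a time by Lemma E.1(d) gives

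$$
Z_*+\sum_{j\in S}\Big(\frac{P_j}{p_j}-Q_j\Big)-\sum_{j\notin B}P_j\ \in\ \mathcal C(\det).
$$

This matrix is therefore positive definite, and rearranging gives (1). $\square$

**Proof of Corollary 4.2.** Put $\eta=\rho^{1/3}$ and $g=\sqrt\kappa+\eta$. The claim is trivial if $\eta>1/8$. Otherwise, apply Lemma 4.1 to the slots with $\Lambda_v\le g$, ordered as in Lemma E.3. Take $P_v=u_vu_v^\top/g$ and $q_v=\Lambda_v/g$, and let $Q_v$ be the sum of $P_w$ over the later neighbors $w$ of $v$ among these slots.

Then $p_v\le\rho/\eta^2=\eta$ and $\operatorname{tr}P_v=\eta p_v$. Also $\sum_vp_vQ_v\preceq\eta\sum_vP_v$ and $\sum_SQ_v\succeq\sum_BP_v$. The omitted slots have $1-\Lambda_v/g<0$. Multiplying (1) by $g$ therefore gives the lower bound $(1-\kappa/g-g-7\eta)I\succeq(1-2\sqrt\kappa-8\eta)I$. $\square$

## B. The proof of Lemma 4.3

Note that $\sigma\le1/10$. Set

$$
a=192\sigma^{-6},\qquad b=24a^2/\sigma,\qquad T=3\sigma^{-2}.
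$$

For a small enough absolute constant $c_0$, condition (2) implies

$$
\rho\le\frac{\sigma^3}{600a^3},\qquad m\ge12bd . \tag{5}
$$

For $j\in O$ let $\omega_j=1-\sigma-\Lambda_j/g\in[\sigma,1]$. Since $1-2\sigma-\Lambda_j/g<0$ outside $O$,

$$
U_O^\top U_O\succeq\sum_{j\in O}\omega_ju_ju_j^\top\succeq\sum_{j\in V}\Big(1-2\sigma-\frac{\Lambda_j}{g}\Big)u_ju_j^\top\succeq(g+3\sigma)I\succeq g(1+\sigma)^2I . \tag{6}
$$

This proves the first assertion.

**Step 1: duality.** It suffices to show that, for each $F\in\mathbb R^{V\times V}$ with $\|F\|_F=1$, some admissible $A$ has

$$
\|(A-K)F\|_F^2\le4\sigma^2. \tag{7}
$$

Suppose that no distribution satisfies (3). Then the convex hull of the matrices $(A-K)^\top(A-K)$ misses the open convex set $\{W:W\prec5\sigma^2I\}$. A separating functional is positive semidefinite, so after normalization it has the form $FF^\top$ with $\|F\|_F=1$. It gives $\|(A-K)F\|_F^2\ge5\sigma^2$ for every admissible $A$, contradicting (7).

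Fix $F$. Let $Z=[U\ F]$, with rows $z_j$, and let $J=0\oplus I$ be the projection onto the coordinates belonging to $F$.

**Step 2: rescaling.** By (6), Lemma E.2 applies on $O$ with $c_j=\omega_j\ell_j/(g(1+\sigma))$. It provides numbers $\nu_j>0$ and the matrix $G=J+\sum_Oz_jz_j^\top/\nu_j$. Put

$$
\zeta_j=G^{-1/2}z_j/\sqrt{\nu_j},\qquad \Sigma=Z_OG^{-1}Z_O^\top .
$$

Using $\omega_j\ge\sigma$ for the last bound, we have

$$
\|\zeta_j\|^2\le c_j,\qquad \sum_{j\in O}\zeta_j\zeta_j^\top=I-G^{-1/2}JG^{-1/2},\qquad\operatorname{tr}\Sigma\le T. \tag{8}
$$

**Step 3: dyadic scales.** Let $s$ range over the finitely many powers of two for which $(s/2,s]$ contains an eigenvalue of $\Sigma$, and let $n_s$ be the number of such eigenvalues. Let $\Sigma_s$ be $\Sigma$ with all eigenvalues above $s$ replaced by zero. Define

$$
W_s=\{j\in O:\Sigma_{jj}>as\ell_j\},\qquad 
\varphi_j^s=\begin{cases}s^{-1/2}\Sigma_s^{1/2}e_j,&j\in O\setminus W_s,\\0,&j\in W_s.\end{cases}
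$$

Summing geometric series gives the first two of the following bounds, and the third follows from $\operatorname{tr}\Sigma\le T$:

$$
\sum_s\|\varphi_j^s\|^2\le2a\ell_j,\qquad\sum_ss\,\ell(W_s)\le\frac{2T}{a},\qquad\sum_ss\,n_s\le2T . \tag{9}
$$

**Step 4: selection.** Order the slots as in Lemma E.3. Let $N^+(j)$ be the set of later neighbors of $j$ in $O$. For $j\in O$, define block-diagonal matrices $P_j,Q_j$ as follows.

| Block | $P_j$ | $Q_j$ |
|---|---|---|
| Main | $P_j^0=(1+\sigma)\zeta_j\zeta_j^\top/\omega_j$ | $Q_j^0=\sum_{k\in N^+(j)}P_k^0$ |
| Each scale $s$ | $a\,\varphi_j^s(\varphi_j^s)^\top$ | $0$ |
| Blocking cost ($1\times1$) | $0$ | $\chi_j=\frac aT\sum_{k\in N^+(j)}\Sigma_{kk}$ |
| Budget ($1\times1$) | $0$ | $2/m$ |

Take $\eta=\sigma/8$, $p_j=b\ell_j$ and $q_j=\Lambda_j/g+\sigma/2\le1$. Then $1-q_j-4\eta=\omega_j$ and $p_j\le b\rho\le\eta$. By (8) and (9),

$$
\operatorname{tr}P_j^0\le\ell_j/g,\qquad \operatorname{tr}P_j\le3a^2\ell_j=\eta p_j .
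$$

Let $O'=\{j\in O:\chi_j\le\sigma/4\}$. Since $2/m\le\sigma/4$, we have $\operatorname{tr}Q_j\le q_j$ on $O'$. Apply Lemma 4.1 to the graph induced on $O'$, and let $S$ and $B$ be the resulting sets.

Next we bound the error terms in (1). The ordering gives $\sum_j\ell_j\chi_j\le a\rho$, so $\ell(O\setminus O')\le4a\rho/\sigma$. Also $\sum_jP_j^0\preceq(2/\sigma)I$ and $\ell(V)=2d$. By (5),

$$
\sum_{j\in O\setminus O'}\operatorname{tr}P_j\le\frac{12a^3\rho}{\sigma}\le\frac\sigma4,\qquad 
3\sum_jp_jQ_j^0\preceq\frac{6b\rho}{\sigma}I\preceq\frac\sigma4I,
$$

$$
3\sum_jp_j\chi_j\le3ab\rho\le1,\qquad 3\sum_j\frac{2p_j}{m}\le\frac{12bd}{m}\le1 .
$$

The two scalar blocks of (1) now give

$$
|S|\le m,\qquad\sum_{j\in B}\Sigma_{jj}\le\frac Ta\sum_{j\in S}\chi_j\le\frac{2T}{a}. \tag{10}
$$

In the main block $\sum_SQ_j^0\succeq\sum_BP_j^0$, so (1) and (8) give

$$
\sum_{j\in S}\frac{P_j^0}{p_j}\succeq\frac\sigma2I-(1+\sigma)G^{-1/2}JG^{-1/2}. \tag{11}
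$$

The block of scale $s$ gives

$$
\sum_{j\in S}\frac{\varphi_j^s(\varphi_j^s)^\top}{p_j}+\sum_{j\in B}\varphi_j^s(\varphi_j^s)^\top\succeq\sigma\sum_{j\in O}\varphi_j^s(\varphi_j^s)^\top-\frac2aI. \tag{12}
$$

**Step 5: the estimator.** Let $\mathcal X=\{x=(\beta,\theta):Z_Sx=0\}$. Testing (11) against $G^{1/2}x$ shows that

$$
x^\top Gx\le\frac4\sigma\|\theta\|^2\qquad\text{for }x\in\mathcal X. \tag{13}
$$

In particular $\theta$ determines $x$ on $\mathcal X$, and we give $\mathcal X$ the norm $\|\theta\|$.

For an arbitrary $x=(\beta,\theta)$, let $\Pi x$ be the element of $\mathcal X$ whose second component is closest to $\theta$. The linear map $x\mapsto KZ(x-\Pi x)$ vanishes on $\mathcal X=\ker Z_S$. It therefore equals $x\mapsto AZx$ for some matrix $A$ supported on $S$.

Taking $x=(\beta,0)$ gives $AU=KU=I$, so $A$ is admissible. Taking $x=(0,\theta)$ gives $(A-K)F\theta=-KZ\Pi(0,\theta)$. For any orthonormal basis $(x^k)$ of $\mathcal X$, put $\psi^k=Z_Ox^k$. Since $g\ge1/2$,

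$$
\|(A-K)F\|_F^2=\sum_k\|KZx^k\|^2\le4\sum_k\|U_O^\top\psi^k\|^2. \tag{14}
$$

**Step 6: the error, scale by scale.** Apply the polar decomposition to $Z_OG^{-1/2}$ and use (13). This yields a linear map $w:\mathcal X\to\operatorname{range}\Sigma$ with

$$
Z_Ox=\Sigma^{1/2}w(x),\qquad\|w\|^2\le4/\sigma .
$$

Let $\mathcal X_s$ consist of the $x$ for which $w(x)$ lies in the span of the eigenvectors of $\Sigma$ with eigenvalue at most $s$. These spaces are nested, and $\dim\mathcal X_s-\dim\mathcal X_{s/2}\le n_s$. Choose the basis $(x^k)$ adapted to them. Say that $k$ has scale $s$ if $x^k\in\mathcal X_s\ominus\mathcal X_{s/2}$. Any remaining basis vectors have $\psi^k=0$.

Let $k$ have scale $s$. Then $\psi_j^k=\sqrt s\,\langle\varphi_j^s,w(x^k)\rangle$ for $j\notin W_s$, and $\psi^k$ vanishes on $S$. Testing (12) against $w(x^k)$ gives

$$
\sum_{j\in O\setminus W_s}(\psi_j^k)^2\le\frac{8s}{\sigma^2a}+\frac1\sigma\sum_{j\in B}(\psi_j^k)^2 .
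$$

By (13), $\sum_k(\psi_j^k)^2\le(4/\sigma)\Sigma_{jj}$ for every $j$. Summing over $k$ and using (9) and (10),

$$
\sum_s\ \sum_{k\text{ of scale }s}\ \sum_{j\in O\setminus W_s}(\psi_j^k)^2\le\frac{16T}{\sigma^2a}+\frac{8T}{\sigma^2a}. \tag{15}
$$

It remains to treat $W_s$. The map $x\mapsto Z_Ox$ has squared norm at most $4s/\sigma$ on $\mathcal X_s$, and $\|U_{W_s}\|_F^2=\ell(W_s)$. Hence, by (9),

$$
\sum_s\ \sum_{k\text{ of scale }s}\big\|U_{W_s}^\top\psi^k_{W_s}\big\|^2\le\frac4\sigma\sum_ss\,\ell(W_s)\le\frac{8T}{\sigma a}. \tag{16}
$$

Split each $U_O^\top\psi^k$ into its parts on $W_s$ and on $O\setminus W_s$. Since $\|U\|\le1$, the bounds (15) and (16) give

$$
\sum_k\|U_O^\top\psi^k\|^2\le\frac{64T}{\sigma^2a}=\sigma^2 .
$$

With (14), this proves (7). $\square$

## C. The proof of Theorem 4.4 and Proposition 6.1

Let $r=y-U\beta^*$. Since $AU=KU=I$ and $U^\top r=0$,

$$
\hat\beta-\beta^*=(K-U^\top)r+(A-K)r . \tag{17}
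$$

The first term is deterministic. Its squared norm is at most $(1/g-1)\mathrm{RSS}$, because

$$
(K-U^\top)(K-U^\top)^\top=(U_O^\top U_O)^{-1}-I\preceq(1/g-1)I .
$$

The second term has mean squared norm at most $5\sigma^2\mathrm{RSS}$ by (3). As $1/g-1\le1$ and $\sigma\le1/10$,

$$
\mathbb E\|\hat\beta-\beta^*\|^2\le\big(\sqrt{1/g-1}+\sqrt5\,\sigma\big)^2\,\mathrm{RSS}\le(1/g-1+5\sigma)\,\mathrm{RSS}.
$$

The first claim of the theorem follows from $\|U\hat\beta-y\|^2=\mathrm{RSS}+\|\hat\beta-\beta^*\|^2$.

For the second claim, let $b^*=X^\top t=\beta_1^*-\beta_0^*$. The mean of $Xb^*$ is $\tau$, because the span of $X$ contains the constants. Therefore

$$
n(\hat\tau-\tau)^2\le\|\hat b-b^*\|^2=\|X\hat b-t\|^2-\min_b\|Xb-t\|^2\le2\|\hat\beta-\beta^*\|^2 .
$$

For the last claim, note that $1/C(\kappa_0)$ is the larger root of $g(1-g)=\kappa_0$. Choose $g\in[1/2,1/C(\kappa_0))$ with $1/g\le C(\kappa_0)+\varepsilon/2$. Then choose $\sigma>0$ with $5\sigma\le\min\{\varepsilon/2,\,1-g-\kappa_0/g\}$, and set $\delta=c_0\sigma^{21}$.

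For Proposition 6.1, observe that $\hat\tau$ is a linear functional of $\hat\beta$ with squared norm at most $2/n$. Only the second term of (17) is random, so $\operatorname{Var}(\hat\tau)\le(2/n)\,5\sigma^2\,\mathrm{RSS}\le5\sigma^2$. If $O=V$, then $K=U^\top$ and the first term of (17) is zero. $\square$

## D. The proof of the lower bound

**Construction.** Fix integers $b$ and $k$, and integers $h,q\in\{1,\dots,b\}$. A stratum of *type $l$* has $b$ units, of which $l$ are *sources* and $b-l$ are *followers*.

- A source $j$ has $I_j=\{j\}$.
- Each follower $i$ is attached to its own new stratum of type $l+1$. The set $I_i$ consists of $i$ and the sources of that stratum.

The recursion stops at type $b$, which has no followers.

The *root* stratum consists of $b$ groups of $k$ units. In $q$ of these groups the units are followers, and each such group is attached to its own stratum of type $h$. The other root units have $I_i=\{i\}$. The covariates are the normalized stratum indicators, the estimand is the global effect, and $m=n$. Since $d$ does not depend on $k$, we have $d/m\to0$ and $bk/n\to1$ as $k\to\infty$.

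**Load and sparsity.** Slots $(i,a)$ and $(i',a')$ conflict exactly when $a\ne a'$ and $I_i\cap I_{i'}\ne\emptyset$. Each non-root unit and each root group has leverage $1/b$ per arm. A source therefore has $\Lambda\le2/b$, and a follower attached to type $l$ has $\Lambda\le(l+1)/b$. Averaging over each stratum gives

$$
\kappa\le\max\Big\{\frac{qh}{b^2},\ \max_{h\le l\le b}\frac lb\Big(1-\frac lb\Big)\Big\}+\frac3b . \tag{18}
$$

The follower–source conflicts form disjoint complete bipartite graphs whose two sides have leverage $1/b$ and at most $1$. They contribute at most $b^{-1/2}$ to $\rho$. The diagonal and the conflicts inside a unit or root group contribute at most $2/b$. Hence $\rho\le3b^{-1/2}$.

**The cascade.** Call an intervention *deficient* if, for some arm of some stratum, it realizes no slot. We claim that an intervention realizing a slot of a follower is deficient.

If the realized slot is in arm $a$, then all sources of the attached stratum receive treatment $a$. Arm $1-a$ of that stratum can then be realized only through one of its own followers. If it is not realized, we are done. Otherwise we repeat the argument one type higher. The process ends at type $b$, where there are no followers.

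**Deficient interventions have infinite risk.** Suppose a procedure misses a given arm of a given stratum with positive probability. Give that arm of that stratum the constant outcome $s$ or $-s$. Set all other outcomes to zero, including those under non-target exposures. Then $\mathrm{RSS}=0$, and $\tau$ is a fixed nonzero multiple of $\pm s$. On the event in question, the data are zero under both signs. Letting $s\to\infty$ shows that the worst-case risk is infinite.

**Proof of (ii).** Take $h=1$ and $q=b$. By (18), $\kappa\le1/4+3/b\le\kappa_0$ for large $b$, and $\rho+d/m\le\delta$ for large $b$ and $k$. Every root unit is a follower. An intervention thus either misses the root or starts a cascade, so every intervention is deficient.

**Proof of (i).** Choose a rational $\alpha\in(1/C(\kappa_0),1)$ with $(1-\alpha)/\alpha>C(\kappa_0)-1-\varepsilon$. Then $\alpha>1/2$ and $\alpha(1-\alpha)<\kappa_0$. Take $b$ large with $h=\alpha b$ an integer, and let $q=b-h$. By (18), $\kappa\le\alpha(1-\alpha)+3/b\le\kappa_0$. For large $b$ and $k$ we also have $\rho+d/m\le\delta$.

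A procedure with finite worst-case risk almost surely realizes no slot of a root follower. Give the root followers the outcomes $Y_i(1)=-Y_i(0)=\pm s$, and set all other outcomes to zero. Then

$$
\mathrm{RSS}=2s^2bk\,\alpha(1-\alpha),\qquad\tau=\pm2s(1-\alpha)\frac{bk}{n}.
$$

Choose $s$ so that $\mathrm{RSS}=n/2$. The estimator has the same distribution under both signs. Under one of them its squared bias is therefore at least

$$
\tau^2=\frac{bk}{n}\cdot\frac{1-\alpha}{\alpha},
$$

which exceeds $C(\kappa_0)-1-\varepsilon$ for large $k$. $\square$

## E. Auxiliary lemmas

Let $\mathcal F$ be the set of real polynomials $f$ on symmetric $k\times k$ matrices with two properties:

- $f-\det$ has degree less than $k$;
- $f(Z+\mathrm iR)\ne0$ for all real symmetric $Z$ and all $R\succ0$.

For $R\succ0$, the polynomial $s\mapsto f(Z+sR)$ is then real-rooted of degree $k$, with leading coefficient $\det R$. Write $\partial_R$ for the directional derivative, and set

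$$
\mathcal C(f)=\{Z:f(Z+sI)>0\text{ for all }s\ge0\},\qquad \Phi_R=\Phi_R^f=\partial_Rf/f .
$$

**Lemma E.1.** *Let $f\in\mathcal F$ and $P,Q,R\succ0$.*

*(a) $Z\in\mathcal C(f)$ if and only if all roots of $s\mapsto f(Z+sP)$ are negative. In particular, $\mathcal C(f)+P\subseteq\mathcal C(f)$.*

*(b) On $\mathcal C(f)$, the function $\Phi_R$ is nonnegative, and it is nonincreasing and convex in the direction $P$. Moreover, $\partial_P^2\Phi_R\le-2\Phi_P\,\partial_P\Phi_R$ and $\partial_P\partial_Rf\ge0$ there.*

*(c) If $\alpha,\beta,\gamma$ are real and $\gamma\ge\alpha\beta$, then $(1+\alpha\partial_P-\beta\partial_Q-\gamma\partial_P\partial_Q)f\in\mathcal F$.*

*(d) For either sign, $Z\in\mathcal C((1\pm\partial_P)f)$ implies $Z\pm P\in\mathcal C(f)$.*

*Proof.* (a) Gårding (1959) shows that a hyperbolic polynomial is hyperbolic, with the same cone, in every direction of its open hyperbolicity cone. The homogenization $z^kf(Z/z)$ is hyperbolic in the direction $(I,0)$. Its cone contains $(P,0)$ and meets the slice $z=1$ in $\mathcal C(f)$. This gives (a).

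(b) Let $Z\in\mathcal C(f)$. The real rational function $s\mapsto\Phi_R(Z+sP)$ vanishes at infinity. If $\operatorname{Im}s>0$, then $z\mapsto f(Z+sP+zR)$ has all its roots in the lower half-plane, so $\operatorname{Im}\Phi_R(Z+sP)\le0$. Such a rational function has only simple real poles, with positive residues. Thus

$$
\Phi_R(Z+sP)=\sum_r\frac{w_r}{s+\lambda_r},\qquad w_r\ge0,
$$

where $-\lambda_r<0$ are the roots of $f(Z+sP)$. The sign, monotonicity and convexity claims follow at once. The last two claims follow from $1/\lambda_r\le\Phi_P(Z)$ and the identity $\partial_P\partial_Rf/f=\Phi_P\Phi_R+\partial_P\Phi_R$.

(c) A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Borcea & Brändén (2010, Theorem 1.2) show that if $q(-z)$ is stable, then $q(\partial)$ maps stable polynomials to stable polynomials or to zero. A real polynomial $1+c_1z_1+c_2z_2+c_{12}z_1z_2$ is stable when $c_1c_2\ge c_{12}$, as one sees by solving for $z_2$. Here the symbol is $1-\alpha z_1+\beta z_2-\gamma z_1z_2$, so it is stable.

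Apply the operator to the stable polynomial $f(Z+sR+z_1P+z_2Q)$, and then set $z_1=z_2=0$. The result has leading term $s^k\det R$, so it is nonzero, and it is stable by Hurwitz's theorem. In particular it does not vanish at $s=\mathrm i$.

(d) Let $\phi(s)=f(Z+sP)$, with roots $s_1\ge s_2\ge\cdots$. By (a) and (c), $\phi\pm\phi'>0$ on $[0,\infty)$. By (a), it suffices to show that $s_1<\pm1$.

For the plus sign, suppose that $s_1\ge1$. The function $e^s\phi(s)$ has positive derivative on $[0,\infty)$. So $s_1$ is simple, it is the only nonnegative root, and $\phi(0)<0$. Then $\phi'(0)/\phi(0)\ge-1/s_1\ge-1$, which gives $\phi(0)+\phi'(0)\le0$. This is a contradiction.

For the minus sign, $\phi(s_1)-\phi'(s_1)\le0$ forces $s_1<0$. Then $1>\phi'(0)/\phi(0)\ge1/|s_1|$, so $s_1<-1$. $\square$

**Lemma E.2** (Rescaling). *Let $z_j=(u_j,f_j)$ be finitely many vectors with $u_j\ne0$ and $\sum_j\|f_j\|^2\le1$, and let $J=0\oplus I$. Let $\omega_j\in(0,1]$ be such that $G_\omega=\sum_j\omega_ju_ju_j^\top\succ0$, and put $h_j=\omega_ju_j^\top G_\omega^{-1}u_j$. Suppose that $c_j\ge(1+\sigma)h_j$, where $0<\sigma\le1$. Then there are $\nu_j>0$ such that $G=J+\sum_jz_jz_j^\top/\nu_j$ satisfies*

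$$
z_j^\top G^{-1}z_j\le c_j\nu_j\ \text{ for all }j,\qquad\sum_j\omega_jz_j^\top G^{-1}z_j\le\frac3\sigma .
$$

*Proof.* Let $\nu_0=1/\sum_j\omega_jc_j$. Minimize $\log\det G+\sum_jc_j\log\nu_j$ over $\nu_j\ge\nu_0$.

We first check that the minimum is attained. A Schur complement gives $\det G\ge\det(\sum_ju_ju_j^\top/\nu_j)$. By Cauchy–Binet, the logarithm of the right side is convex in $(\log\nu_j)$, and its gradient at $\nu_j=1/\omega_j$ is $(-h_j)$. So the objective is at least a constant plus $\sum_j(c_j-h_j)\log\nu_j$, and $c_j>h_j$.

At the minimum, $z_j^\top G^{-1}z_j\le c_j\nu_j$, with equality whenever $\nu_j>\nu_0$. Writing $M=\sum_j\omega_jz_j^\top G^{-1}z_j$, we obtain

$$
\sum_j\omega_jc_j\nu_j\le1+M .
$$

Let $H_{ji}=u_j^\top G_\omega^{-1}u_i\,\omega_i$. The matrix $H$ is an orthogonal projection for the $\omega$-weighted inner product, and $\sum_iH_{ji}u_i=u_j$. Put $\tilde f_j=f_j-\sum_iH_{ji}f_i$. For $x=(\beta,\theta)$ we have $z_j^\top x=\sum_iH_{ji}z_i^\top x+\tilde f_j^\top\theta$. By Cauchy–Schwarz,

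$$
z_j^\top G^{-1}z_j\le\sum_iH_{ji}^2\nu_i+\|\tilde f_j\|^2 .
$$

Now $\sum_j\omega_jH_{ji}^2=\omega_ih_i$ and $\sum_j\omega_j\|\tilde f_j\|^2\le1$. Hence $M\le(1+M)/(1+\sigma)+1$, which gives $M\le(2+\sigma)/\sigma\le3/\sigma$. $\square$

**Lemma E.3** (Weighted form of the importance ordering of Kandiros et al. (2024)). *The slots can be ordered so that each slot and its earlier neighbors have total leverage at most $\rho$.*

*Proof.* For a nonempty $W\subseteq V$, test the matrix defining $\rho$ against the vector with entries $\sqrt{\ell_v}$ on $W$ and zero elsewhere. This gives

$$
\sum_{v\in W}\ell_v\big(\ell_v+\ell(N(v)\cap W)\big)\le\rho\,\ell(W).
$$

So some $v\in W$ has $\ell_v+\ell(N(v)\cap W)\le\rho$. Place it last among $W$, remove it, and repeat. $\square$
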